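# A Short Convergence Proof for Federated Learning with Low Precision Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Li, Lin, Jin and Zhang (NeurIPS 2024) give an $\mathcal O(1/T)$ error bound for federated averaging when the clients round their weights after every step. We prove this bound in three short steps, with one argument for both full and partial participation. The key observation is that a rounded SGD step with step size $\eta$ cannot lower the expected value of a convex loss by more than $\eta G^2$, where $G^2$ bounds the second moment of the gradient. This removes the need to estimate how far the clients drift apart. The resulting constant is smaller than the original one, and is linear rather than quadratic in the number of local steps. Separately, we treat the server's moving average, which the original proof omits.

## 1 Introduction

In federated learning (FL), clients run stochastic gradient descent (SGD) on their own data and a server periodically averages their models [6]. To save computation and bandwidth, Z. Li et al. [5] keep the client models in low precision. Their main theoretical result is an $\mathcal O(1/T)$ bound for smooth, strongly convex losses and heterogeneous data. It is stated as their Theorem 1 for full participation and their Theorem 2 for partial participation.

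Their proof follows the average of the client models and uses six lemmas. Besides the rounding error, it must control the drift of the clients from their average, the variance of the averaged gradient, the gap between local and global optimal values, and the variance of sampling without replacement.

None of these four estimates is needed. We follow the mean squared distance of the clients to the optimum. Averaging cannot increase this quantity, and local steps obey the textbook SGD inequality. The only remaining concern is that the clients, each fitting its own data, may push their mean loss below the global minimum. One application of convexity limits how fast this can happen.

This note contributes the following.

- We give a self-contained proof of both theorems of [5]. With $E$ local steps in dimension $d$, it yields the constant $(4E-3+d/2)G^2$, whereas the original constant is at least $(48E^2+2+d)G^2$.
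- The same proof allows clipping and, under full participation, unequal client weights. The original proof covers neither.
- In a separate argument, we show that the original bound holds with a server moving average of weight $\lambda\le 2/3$, and that it can fail for every $\lambda>3/4$.

## 2 Related Work

**Analyses through the averaged model.** Stich [12] analyzes local SGD by following a virtual average and bounding the clients' deviation from it. X. Li et al. [4] extend this to heterogeneous data and partial participation, and the proof in [5] adapts theirs. The same scheme underlies sharper unquantized bounds [2, 8] and bounds for quantized communication [13]. We keep only the step size comparison and the standard closing induction, both as in [4].

**Analyses through individual clients.** Summing the agents' squared distances to the optimum is classical in distributed subgradient methods [11]. Comparing each loss with its value at the start of a cycle is classical in incremental methods [7]. The closest argument to ours is due to Rahimi and Kalogerias [9, 10], who prove an $\mathcal O(1/\sqrt T)$ rate for unquantized convex FedAvg. They pass through the aggregation by Jensen's inequality, and our inequality (11) is their sample-to-model inequality. They then bound the divergence of the client parameters and convert it to a divergence of losses using a Lipschitz constant on a compact domain. Our Step 2 replaces these two estimates with a one-sided inequality. It involves neither a Lipschitz constant, which the theorem of [5] does not supply, nor the rounding variance.

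**Low precision training.** Stochastic rounding for neural network training is studied in [1], and its convergence on a single machine in [3]. We use only its mean and its elementary variance bound.

## 3 Preliminary

### 3.1 Federated Learning

There are $N$ clients with losses $F_k:\mathbb R^d\to\mathbb R$ and weights $p_k\ge0$ summing to one. The objective is

$$F(\mathbf w)=\sum_{k=1}^N p_kF_k(\mathbf w), \tag{1}$$

with minimizer $\mathbf w^*$ and minimum $F^*$. Norms without a subscript are Euclidean.

### 3.2 Fixed Point Quantization

The quantizer $Q$ rounds each coordinate at random to one of the two adjacent multiples of $\delta$, so that its mean is preserved. It then clips the result to $[l,u]$, where $l$ and $u$ are multiples of $\delta$. Put $\mathcal X=[l,u]^d$. We also allow $\mathcal X=\mathbb R^d$, which gives the unbiased quantizer with fixed gap analyzed in [5].

The mean $\mathbb EQ(\mathbf y)$ is the Euclidean projection of $\mathbf y$ onto $\mathcal X$. Each coordinate of $Q(\mathbf y)$ ranges over an interval of length at most $\delta$, so its variance is at most $\delta^2/4$. Hence, with $q=d\delta^2/4$, all $\mathbf y\in\mathbb R^d$ and $\mathbf z\in\mathcal X$ satisfy

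$$\|\mathbb EQ(\mathbf y)-\mathbf z\|\le\|\mathbf y-\mathbf z\|, \tag{2}$$

$$\mathbb E\|Q(\mathbf y)-\mathbf z\|^2\le\|\mathbf y-\mathbf z\|^2+q. \tag{3}$$

## 4 Method

We recall the algorithm of [5] in the version used for its theory, where only the weights are quantized. Every mini-batch, rounding and client selection uses fresh randomness.

### 4.1 Low Precision Local Training

The server and the clients start from a common representable model, $\bar{\mathbf w}_1=\mathbf w_1^k=\mathbf w_1$. Remark 2 covers a start at time $0$. At time $t$, client $k$ draws a stochastic gradient $\mathbf g_t^k$ at $\mathbf w_t^k$ and computes

$$\mathbf v_{t+1}^k=Q(\mathbf w_t^k-\eta_t\mathbf g_t^k). \tag{4}$$

Let $\mathcal I_E=\{E,2E,\dots\}$. If $t+1\notin\mathcal I_E$, the client sets $\mathbf w_{t+1}^k=\mathbf v_{t+1}^k$.

### 4.2 High Precision Aggregation

If $t+1\in\mathcal I_E$ and the current round began at time $\tau$, the server forms

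$$\bar{\mathbf w}_{t+1}=\lambda\bar{\mathbf w}_\tau+(1-\lambda)\sum_k a_k\mathbf v_{t+1}^k \tag{5}$$

and sends one rounded copy $\mathbf w_{t+1}^k=Q(\bar{\mathbf w}_{t+1})$ to all clients. Here $\lambda\in[0,1]$, and the weights $a_k\ge0$ sum to one. Under full participation, $a_k=p_k$. All models lie in $\mathcal X$.

## 5 Theoretical Analysis

This section states the results. The proofs are in the appendix.

### 5.1 Assumptions and Notations

**Assumption 1.** *For all $k$, $\mathbf v$ and $\mathbf w$,*

$$\frac\mu2\|\mathbf v-\mathbf w\|^2\le F_k(\mathbf v)-F_k(\mathbf w)-\langle\nabla F_k(\mathbf w),\mathbf v-\mathbf w\rangle\le\frac L2\|\mathbf v-\mathbf w\|^2. \tag{6}$$

**Assumption 2.** *For all $k$ and $t$, the conditional mean of $\mathbf g_t^k$ given the past is $\nabla F_k(\mathbf w_t^k)$, and*

$$\mathbb E\|\mathbf g_t^k\|^2\le G^2. \tag{7}$$

By Jensen's inequality, also $\mathbb E\|\nabla F_k(\mathbf w_t^k)\|^2\le G^2$. Throughout we require $\mathbf w^*\in\mathcal X$, which is automatic for the unbiased quantizer.

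Set

$$\kappa=\frac L\mu,\qquad \gamma=\max\{8\kappa,E\}-1,\qquad \eta_t=\frac{2}{\mu(t+\gamma)}. \tag{8}$$

All the bounds have the form

$$R_T(A)=\frac{\kappa}{T+\gamma}\left(\frac{2A}{\mu}+\frac{\mu(\gamma+1)}2\,\mathbb E\|\mathbf w_1-\mathbf w^*\|^2\right). \tag{9}$$

The constants of [5] are

$$B=2\Big(\sqrt d\delta+1+\frac d2\Big)G^2+16E^2G^2(2\sqrt d\delta+3)+\frac1{N^2}\sum_k\sigma_k^2+6L\Gamma,$$

$$C=\frac{N-K}{N-1}\,\frac8K\,E^2G^2(2\sqrt d\delta+3)+dG^2.$$

Here $\sigma_k^2$ bounds the gradient variance of client $k$, $\Gamma=F^*-\sum_kp_k\min F_k\ge0$, and $K$ is the number of active clients. Our constant is

$$M=\Big(4E-3+\frac d2\Big)G^2\le\frac B2. \tag{10}$$

**Remark 1.** We read the theorems of [5] in the setting of their proofs. Those proofs use the step size (8), which is misprinted as $\mu/(2(t+\gamma))$ in the statements. They also explicitly leave out the moving average, so that $\lambda=0$. Section 5.4 shows that the correction and some restriction on $\lambda$ are both necessary.

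### 5.2 Convergence Analysis: Full Client Device Participation

**Theorem 1.** *Let Assumptions 1 and 2 hold, with parameters (8) and $\lambda=0$. Let $T\in\mathcal I_E$, and suppose that $\delta^2\le\eta_t^2G^2$ for all $t<T$. Under full participation,*

$$\mathbb EF(\bar{\mathbf w}_T)-F^*\le R_T(M)\le R_T(B).$$

*The same bound holds for the rounded model $Q(\bar{\mathbf w}_T)$.*

### 5.3 Convergence Analysis: Partial Client Device Participation

**Assumption 3.** *All $p_k$ equal $1/N$. In each round the active set $\mathcal S$ is a uniformly random $K$-element set of clients, and $a_k=\mathbf 1\{k\in\mathcal S\}/K$.*

**Theorem 2.** *In Theorem 1, replace full participation by Assumption 3. Then*

$$\mathbb EF(\bar{\mathbf w}_T)-F^*\le R_T(M)\le R_T(B+C),$$

*and the same bound holds for $Q(\bar{\mathbf w}_T)$.*

### 5.4 Convergence Analysis: Moving Average

The next two results go beyond what is proved in [5]. Theorems 1 and 2 do not depend on them. The update (5) is the one in Algorithm 2 of [5].

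**Theorem 3.** *In the setting of Theorem 1 or Theorem 2, allow $0\le\lambda\le2/3$. Then $\mathbb EF(\bar{\mathbf w}_T)-F^*\le R_T(B)$.*

**Proposition 1.** *The bound $R_T(B)$ of Theorem 1 can fail if the step size is changed to $\mu/(2(t+\gamma))$. With the step size (8), it can fail for every $\lambda\in(3/4,1]$.*

## 6 Conclusion

The convergence theorem for low precision federated averaging needs no control of client drift. Averaging does not increase the clients' mean squared distance to the optimum, and their mean loss can fall only slowly below the optimal value. These two facts reduce the theorem to the usual recursion for SGD on a single machine.

## Appendix

- Section A proves Theorem 1.
- Section B checks that the same proof gives Theorem 2.
- Sections C and D prove the supplementary Theorem 3 and Proposition 1.
- Section E lists limitations.

## A Proof of Theorem 1

**Notations.** Let

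$$D_t=\sum_kp_k\,\mathbb E\|\mathbf w_t^k-\mathbf w^*\|^2,\qquad U_t=\sum_kp_k\,\mathbb E\|\mathbf v_t^k-\mathbf w^*\|^2,\qquad \Phi_t=\sum_kp_k\,\mathbb EF_k(\mathbf w_t^k)-F^*.$$

**Step 1: the SGD inequality.** Convexity of the squared norm gives

$$\mathbb E\Big\|\sum_ka_k\mathbf v_{t+1}^k-\mathbf w^*\Big\|^2\le\mathbb E\sum_ka_k\|\mathbf v_{t+1}^k-\mathbf w^*\|^2=U_{t+1}. \tag{11}$$

So by (3), $D_{t+1}\le U_{t+1}+q$, whether or not the server acts at time $t+1$.

Apply (3) to the local step (4), expand the square, and use Assumption 2:

$$\mathbb E\|\mathbf v_{t+1}^k-\mathbf w^*\|^2\le\mathbb E\|\mathbf w_t^k-\mathbf w^*\|^2-2\eta_t\,\mathbb E\langle\nabla F_k(\mathbf w_t^k),\mathbf w_t^k-\mathbf w^*\rangle+\eta_t^2G^2+q.$$

By (6), the inner product is at least $F_k(\mathbf w_t^k)-F_k(\mathbf w^*)+\frac\mu2\|\mathbf w_t^k-\mathbf w^*\|^2$. Sum with weights $p_k$ and use $2q\le d\eta_t^2G^2/2$. For $t<T$ this gives

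$$U_{t+1}+q\le(1-\mu\eta_t)D_t-2\eta_t\Phi_t+\Big(1+\frac d2\Big)\eta_t^2G^2. \tag{12}$$

**Step 2: the losses fall slowly.** Given $\mathbf w_t^k$ and $\mathbf g_t^k$, the mean of $\mathbf v_{t+1}^k-\mathbf w_t^k$ has norm at most $\eta_t\|\mathbf g_t^k\|$, by (2). Convexity of $F_k$ and the Cauchy–Schwarz inequality therefore give

$$\begin{aligned}\mathbb E\big[F_k(\mathbf v_{t+1}^k)-F_k(\mathbf w_t^k)\big]&\ge\mathbb E\langle\nabla F_k(\mathbf w_t^k),\mathbf v_{t+1}^k-\mathbf w_t^k\rangle\\&\ge-\eta_t\,\mathbb E\big[\|\nabla F_k(\mathbf w_t^k)\|\,\|\mathbf g_t^k\|\big]\ge-\eta_tG^2.\end{aligned}$$

Let $\tau\le t$ be the start of the round containing step $t$. Since $t-\tau\le E-1\le\gamma$, we have $\eta_\tau\le2\eta_t$. Summing over the clients and over the steps since $\tau$ gives

$$\Phi_t\ge\Phi_\tau-2(E-1)\eta_tG^2. \tag{13}$$

At time $\tau$ all clients hold the same model, so $\Phi_\tau=\mathbb EF(\mathbf w_\tau^1)-F^*\ge0$.

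**Step 3: induction.** Steps 1 and 2 give

$$D_{t+1}\le(1-\mu\eta_t)D_t+\eta_t^2M\qquad(t<T).$$

Put $V=4M/\mu^2+(\gamma+1)\mathbb E\|\mathbf w_1-\mathbf w^*\|^2$. The inequality $D_t\le V/(t+\gamma)$ holds for $t=1$. If it holds for some $t<T$, then with $s=t+\gamma\ge2$,

$$D_{t+1}\le\Big(1-\frac2s\Big)\frac Vs+\frac V{s^2}=\frac{s-1}{s^2}V\le\frac V{s+1}.$$

Finally, $Q$ is unbiased on $\mathcal X$ and $\nabla F(\mathbf w^*)=0$. Jensen's inequality and smoothness give

$$\mathbb EF(\bar{\mathbf w}_T)-F^*\le\mathbb EF(Q(\bar{\mathbf w}_T))-F^*\le\frac L2D_T\le\frac{LV}{2(T+\gamma)}=R_T(M).\qquad\square$$

**Remark 2 (indexing).** The pseudocode of [5] starts at time $0$, although its bound is written with $\mathbf w_1$. Suppose the clients start at time $0$ from a common representable model $\mathbf w_0$. Steps 1 and 2 are unchanged, so only the base case needs checking.

If $\mathbf w_1$ in the bound denotes this initial model, start the induction at $t=0$. If it denotes $\sum_kp_k\mathbf w_1^k$, there is nothing to check for $E=1$. For $E>1$, the variance decomposition and (3) give

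$$D_1\le\mathbb E\|\mathbf w_1-\mathbf w^*\|^2+\sum_kp_k\,\mathbb E\|\mathbf w_1^k-\mathbf w_0\|^2\le\mathbb E\|\mathbf w_1-\mathbf w^*\|^2+\eta_0^2M.$$

Since $\gamma+1\le\gamma^2$, we again have $(\gamma+1)D_1\le V$.

## B Proof of Theorem 2

As in [4, 5], let the inactive clients also run their local steps and discard their results. This does not change the server's models. The set $\mathcal S$ is independent of the round's local trajectories, and $\mathbb Ea_k=1/N=p_k$. Hence (11) still holds. No other part of Section A depends on the choice of the weights $a_k$. $\square$

## C Proof of Theorem 3

Put $\Delta_\tau=\mathbb E\|\bar{\mathbf w}_\tau-\mathbf w^*\|^2$, and now let $V=4B/\mu^2+(\gamma+1)\Delta_1$. We show by induction over the rounds that $\Delta_\tau\le V/(\tau+\gamma)$. Smoothness then gives the theorem.

The claim holds for $\tau=1$. Consider a round from $\tau$ to $\tau'=\tau+e\le T$, where $e\le E$. Write $s=\tau+\gamma$ and $r=s/(s+e)$. Unbiasedness of $Q$ on $\mathcal X$ and (3) give $\Delta_\tau\le D_\tau\le\Delta_\tau+q$, and likewise at $\tau'$.

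**Early rounds: $s+e\le8E$.** Let $\mathbf x$ be the model broadcast at time $\tau'$. By strong convexity and Assumption 2,

$$\mu^2D_{\tau'}\le\mathbb E\|\nabla F(\mathbf x)\|^2\le\sum_kp_k\,\mathbb E\|\nabla F_k(\mathbf x)\|^2\le G^2.$$

Since $4B\ge8EG^2$, it follows that $\Delta_{\tau'}\le V/(s+e)$.

**Later rounds: $s+e>8E$.** Here $r\ge7/8$. Inequalities (12) and (13) involve only local steps, so they hold for any $\lambda$. Strong convexity improves $\Phi_\tau\ge0$ to $\Phi_\tau\ge\mu D_\tau/2$. Thus, for $\tau\le t<\tau'$,

$$U_{t+1}+q+D_\tau\le(1-\mu\eta_t)(D_t+D_\tau)+\eta_\tau^2M.$$

We have $D_t=U_t$ for $\tau<t<\tau'$. Also $0\le1-2/x\le x^2/(x+1)^2$ for $x\ge2$, so the product of the factors $1-\mu\eta_t$ over the round is at most $r^2$. Iterating gives

$$U_{\tau'}+q\le(2r^2-1)D_\tau+e\eta_\tau^2M.$$

Now use $0\le2r^2-1\le1$, the bound $D_\tau\le V/s+q$, and $8M/\mu^2\le V$ from (10):

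$$U_{\tau'}\le\frac Vs\Big(2r^2-1+\frac{1-r}{2r}\Big)=\frac Vs\Big(1-(1-r)\Big(2+2r-\frac1{2r}\Big)\Big)\le\frac Vs\big(1-3(1-r)\big).$$

By (5), convexity, (11) and $3(1-\lambda)\ge1$,

$$\Delta_{\tau'}\le\lambda\Delta_\tau+(1-\lambda)U_{\tau'}\le\frac Vs\big(1-3(1-\lambda)(1-r)\big)\le\frac{Vr}s=\frac V{s+e}.\qquad\square$$

## D Proof of Proposition 1

Take $d=N=E=1$ and $F(w)=w^2/4$, with exact gradients and $w_1=1$. Let $\delta=2^{-m}$ with $m\ge1$, and let $[0,1]\subseteq\mathcal X$. Then $\mu=L=1/2$ and $\gamma=7$. With either step size all models stay in $[0,1]$, so we may take $G=1$ and $\sigma_1=\Gamma=0$. In particular $B\le85$, and $R_T(B)=\mathcal O(1/T)$ uniformly in $m$.

The rounding is unbiased, so

$$\mathbb E\bar w_{t+1}=\big(1-(1-\lambda)\mu\eta_t\big)\mathbb E\bar w_t=\Big(1-\frac c{t+7}\Big)\mathbb E\bar w_t.$$

Here $c=1/8$ for the misprinted step size with $\lambda=0$, and $c=2(1-\lambda)$ for the step size (8). In both cases of the proposition, $c<1/2$. Therefore

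$$\mathbb EF(\bar w_T)-F^*\ge\tfrac14(\mathbb E\bar w_T)^2=\Theta(T^{-2c}),$$

independently of $m$. This exceeds $R_T(B)$ for large $T$. Fix such a $T$, and choose $m$ so large that $\delta\le\eta_TG$. $\square$

## E Limitations

Like the theorems of [5], our results concern quantization of the weights only and show no linear speedup in the number of clients. The condition $\delta\le\eta_tG$ limits the horizon, so they do not assert convergence to $\mathbf w^*$ at a fixed precision. We have not determined for which $\lambda\in(2/3,3/4]$ the bound $R_T(B)$ holds.
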